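# Bilinear Exponential Family of MDPs: Regret Bound Free of the Next-State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning with transitions proportional to $\exp(\psi(s')^\top M\varphi(s,a))$, where $M$ is an unknown $p\times q$ matrix. Published regret bounds for this model grow polynomially with the dimension $p$ of the next-state features. We show that this dependence can be removed. Our algorithm, BEF-CRVI, a) predicts next states by resampling them given a noisy sufficient statistic, without estimating $M$, b) explores by planning with uncertainty as the reward, and c) eliminates actions in phases. Over $K$ episodes of length $H$, its regret is $\tilde O(qH^4\sqrt K)$ plus a lower-order term, and neither term involves $p$. The leading term is optimal in $q$ and $K$. The result covers discrete and continuous families. It requires a smoothed Poincaré inequality, which follows from the usual covariance bound when $\psi$ has constant norm. Some such condition is necessary: under the usual covariance bounds alone, every algorithm can suffer linear regret for about $\sqrt p$ episodes, even with $q=O(\log p)$.

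## 1 Introduction

A reinforcement learning (RL) agent must act well in an environment that it does not know. When states are high-dimensional, learning to act may be much cheaper than learning the environment. This is well understood for linear MDPs. We establish it for a broad class of non-linear dynamics.

**Episodic RL.** The agent plays $K$ episodes of $H$ steps, with a Borel state space $\mathcal S$ and an action set $\mathcal A$. We take $\mathcal A$ finite to avoid measurability issues, and its size appears in no upper bound. Initial states are i.i.d. with an unknown law. At step $h$, the agent chooses $a_h$, receives a known reward $r_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. Remark 2 treats unknown rewards. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^\star,Q_h^\star$ be the optimal value functions. If episode $k$ uses policy $\pi^k$, the regret is
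$$\mathcal R(K)=\sum_{k=1}^K\mathbb E_{s_1}\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big].$$

**Key Challenges.** *The first challenge is to avoid learning the model.* In a linear MDP with $q$ state-action features, regret does not depend on the complexity of the next state [5, 6]. Ouhamma, Basu and Maillard [1] observed that bilinear exponential family (BEF) transitions are linear in an RKHS. However, that representation is infinite-dimensional and depends on the unknown parameter. Their bound, like those of [2, 3], pays for every parameter, and an unrestricted $M$ has $d=pq$ of them. Analyses that bound the divergence between true and estimated transitions cannot avoid $p$. Even a Gaussian mean in $\mathbb R^p$ takes order $p$ samples to learn.

*The second challenge is to predict without linearity.* In a linear MDP, the expected next value is linear in $\varphi$, so regression predicts it at unvisited features. In a BEF it is a non-linear function of $\varphi$. The mean next state is also non-linear, and the law of the noise changes with the unknown parameter.

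*The third challenge is to explore with predictions that hold for one value function at a time.* If the model is not learned, an estimate cannot be accurate for all value functions at once.

These challenges lead to one question:

> Is a BEF MDP statistically as easy as a linear MDP with the same state-action features, **whatever the dimension of the next state**?

**Our Contributions.**

1. *Formalism:* The standard assumption bounds the variance of linear functions of $\psi(s')$. We extend its upper bound to smooth functions (Assumption 1). This covers products of bounded factors, well-conditioned log-concave families, and constant-norm embeddings with bounded covariance. Without the extension, the answer to our question is no (Theorem 2).

2. *Algorithm:* We construct a predictor of the next-state law at an unvisited feature. For each fixed test function, its error has the same form as that of linear regression and does not depend on $p$ (Theorem 3). BEF-CRVI runs value iteration with this predictor.

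3. *Analysis:* We prove a regret bound free of $p$, with an optimal leading term in $q$ and $K$ (Theorem 1). The main tool is a dimension-free bound on the Fisher information of the sufficient statistic after slight smoothing (Lemma 8). It holds even for discrete observations.

**Table 1.** Leading terms for an unrestricted $M$, omitting logarithms and curvature constants.

| Algorithm | Stated regret | Free of $p$ | Model |
|---|---|---|---|
| Exp-UCRL [2], SMRL [3] | $pqH^2\sqrt K$ | no | BEF |
| BEF-RLSVI [1] | $(pqH)^{3/2}\sqrt K$ | no | BEF |
| LC³ [4] | $\sqrt{q(p+q+H)H^3K}$ | no | Gaussian noise |
| LSVI-UCB++ [6] | $qH^{3/2}\sqrt K$ | not applicable | linear MDP |
| BEF-CRVI (this work) | $qH^4\sqrt K$ | yes | BEF, Assumption 1 |

## 2 Bilinear exponential family of MDPs

**Bilinear exponential family.** We are given a probability measure $\nu$ on $\mathcal S$ and feature maps $\psi:\mathcal S\to\mathbb R^p$ and $\varphi:\mathcal S\times\mathcal A\to\mathbb R^q$, with $\|\varphi\|\le1$. The transitions are
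$$P(\cdot\mid s,a)=P_{M\varphi(s,a)},\qquad P_\eta(ds')=e^{\eta^\top\psi(s')-Z(\eta)}\,\nu(ds').$$
The matrix $M$ is unknown and has operator norm at most $R$. This includes the parametrization $M=\sum_i\theta_iA_i$ of [1, 2]. We write $\mu_\eta$ for the law of $\psi(s')$ under $P_\eta$. We assume that $Z$ is finite on $\mathcal E=\{Mz:\|z\|\le1\}$.

**Sufficiency of a single matrix.** Suppose that we have observed $s_i\sim P_{M\varphi_i}$ for $i\le n$. Imagine one more transition $s^\circ\sim P_{M\varphi}$ at a new feature $\varphi$. The joint density of these $n+1$ states is proportional to
$$\exp\Big\langle M,\ \sum_{i\le n}\psi(s_i)\varphi_i^\top+\psi(s^\circ)\varphi^\top\Big\rangle .$$
Hence the conditional law of $s^\circ$, given the matrix in the second argument, does not depend on $M$.

**Importance of sufficiency.** This conditional law would be an exactly unbiased predictor. It cannot be used directly, because the matrix contains the unobserved $s^\circ$. For discrete states, the matrix may even determine $s^\circ$. We show that, after a little Gaussian noise is added, the observed terms mask the imagined one. We can then replace $s^\circ$ by a draw from $\nu$ while barely changing the law of the matrix.

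**Remark 1.** For Gaussian noise there is an elementary shortcut. If $\varphi=\sum_ia_i\varphi_i$ and $\|a\|\le1$, then $\sum_ia_is_i$ plus fresh noise is an exact sample at $\varphi$. This uses the linearity of the mean and the stability of the Gaussian law. A general BEF has neither property.

## 3 BEF-CRVI: algorithm design and frequentist regret bound

### 3.1 BEF-CRVI: algorithm design

Conditional Resampling Value Iteration (BEF-CRVI) proceeds in phases of doubling precision $m$. It maintains action sets $\mathcal A_h(s)$, and a policy is *admissible* if it uses only these actions. A *design* is a list of policies.

Section 4 defines two routines that run a design to collect data. The first returns an *uncertainty function* $u_h(s,a)\in[0,1]$. The second returns a *backup* $\hat P_h$ of a requested precision, which estimates $PV(s,a)=\int V\,dP(\cdot\mid s,a)$.

The constants $\alpha,\beta$ and the threshold $\varepsilon$ are specified in Section 3.2. Given a confidence level $\delta\in(0,1)$, set
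$$\kappa=\frac\beta\alpha,\qquad L=\lceil\log_2(2K^2+128\beta R^2)\rceil,\qquad \omega=\frac{\delta}{4qH^2K(1+\sqrt\beta R)},$$
$$\Gamma=q\lceil\log(1+K/\omega^2)\rceil,\qquad \ell=16\Gamma+1,\qquad N=8H\Gamma,\qquad n_m=\frac{480H^2\Gamma m}{\varepsilon}.$$
All value functions are zero at step $H+1$.

**Algorithm 1: BEF-CRVI**

Start with $\mathcal A_h(s)=\mathcal A$. For $m=1,2,4,\dots$, until $K$ episodes have been played:

1. Let the design consist of $n_m$ copies of any admissible policy $\pi_0$.
2. For rounds $i=1,\dots,N$:
   - Compute an uncertainty function $u_h^i$ for every $h$.
   - For $h=H,\dots,1$, collect a fresh backup of precision $1$ and set
   $$\hat U_h(s)=\max_{a\in\mathcal A_h(s)}\min\{1,\ 2Hu_h^i(s,a)+\hat P_h\hat U_{h+1}(s,a)\}.$$
   - Append $n_m$ copies of the maximizing policy $\pi_i$ to the design.
3. Set $u_h=\min_iu_h^i$ and run Algorithm 2.

**Algorithm 2: Bellman backtracking with elimination**

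Let $b_h=\frac H2\sqrt{u_h/m}$ where $u_h<1$, and $b_h=H$ elsewhere. For $h=H,\dots,1$, collect a fresh backup of precision $m$ and set
$$\overline Q_h=\min\{H,\ r_h+\hat P_h\overline V_{h+1}+b_h\},\qquad \underline Q_h=\max\{0,\ r_h+\hat P_h\underline V_{h+1}-b_h\}.$$
Here $\overline V_h(s)$ and $\underline V_h(s)$ are the maxima of $\overline Q_h$ and $\underline Q_h$ over $\mathcal A_h(s)$. Finally, remove from $\mathcal A_h(s)$ the actions with $\overline Q_h(s,a)<\underline V_h(s)$, unless none would remain.

### 3.2 BEF-CRVI: regret upper bound

**Assumption 1.** There are known $\alpha,\beta>0$ such that, for all $\eta\in\mathcal E$ and independent $Y\sim\mu_\eta$ and $\xi\sim\mathcal N(0,\beta I_p)$:

- (i) $\operatorname{Cov}(Y)\succeq\alpha I$.
- (ii) $\operatorname{Var}\big(\mathbb E[f(Y+\xi)\mid Y]\big)\le\beta\,\mathbb E\|\nabla f(Y+\xi)\|^2$ for every smooth Lipschitz $f$.

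For linear $f$, condition (ii) says $\operatorname{Cov}(Y)\preceq\beta I$. Restricted to linear functions, Assumption 1 is therefore the covariance condition of [1, 2].

The next assumption is optional. It improves the dependence on the signal-to-noise ratio $\beta R^2$.

**Assumption 2.** The law $\mu_0$ has a positive density $e^{-F}$ on $\mathbb R^p$. For all $\eta\in\mathcal E$, all $x\in\mathbb R^p$ and all laws $\mu$,
$$\mathrm{KL}\big(\mu_\eta(\cdot-x)\,\|\,\mu_\eta\big)\le\frac{\|x\|^2}{2\alpha},\qquad \mathsf W_2^2(\mu,\mu_\eta)\le2\beta\,\mathrm{KL}(\mu\|\mu_\eta),$$
where $\mathsf W_2$ is the quadratic Wasserstein distance.

**Proposition (Examples).** *Condition (ii) holds in each of the following cases.*

- *(a) Each $\mu_\eta$ satisfies a Poincaré inequality with constant $\beta$.*
- *(b) Under $\nu$, the vector $\psi(s')$ splits into independent blocks, each with support of diameter at most $\sqrt\beta$.*
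- *(c) The norm $\|\psi\|$ is constant, and $\operatorname{Cov}(\mu_\eta)\preceq\frac\beta4I$ for all $\eta\in\mathbb R^p$.*

*Both assumptions hold if (d) $\mu_0$ has density $e^{-F}$ with $\beta^{-1}I\preceq\nabla^2F\preceq\alpha^{-1}I$.*

For instance, consider $p$ binary units with logits $\langle w_j,\varphi(s,a)\rangle$ and $\|w_j\|\le B$. They satisfy Assumption 1 with $\beta=1$ and $\alpha=e^{-B}/4$. The rewards and $\varphi$ may be arbitrary functions of all $p$ units.

**Theorem 1 (Regret bound).** *Choose*
$$\frac1\varepsilon=\begin{cases}\lceil10^6q^2L^3\kappa^3(1+\beta R^2)\rceil&\text{under Assumption 1},\\ \lceil144L^2\kappa\rceil&\text{under Assumptions 1 and 2}.\end{cases}\tag{1}$$
*There is a universal constant $c$ such that, with probability at least $1-\delta$,*
$$\mathcal R(K)\le c\Big(\underbrace{H^4\Gamma\sqrt{L\kappa K}}_{\text{estimation}}+\underbrace{H^7\Gamma^4L/\varepsilon}_{\text{exploration}}\Big).$$

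Under Assumption 1, the regret is thus
$$\tilde O\big(qH^4\sqrt{\kappa K}+q^6H^7\kappa^3(1+\beta R^2)\big).$$
Under both assumptions it is $\tilde O(qH^4\sqrt{\kappa K}+q^4H^7\kappa)$, and $R$ enters only through logarithms. The dimension $p$ does not appear, even inside a logarithm.

*Comparison with other bounds.* The BEF bounds in Table 1 are vacuous when $K\le p$, whereas Theorem 1 applies for arbitrarily large $p$. In exchange, we have a higher power of $H$ and require i.i.d. initial states. Bounds in terms of $d$ also remain preferable when $M$ is known to lie in a subspace of dimension $d<q$.

*Tightness of regret bound.* The order $q\sqrt K$ is optimal. Take $p=1$, $H=2$, $\nu=\mathcal N(0,1)$ and $K\ge q^2$. Use the features $\{\pm q^{-1/2}\}^q$ at the initial state and zero elsewhere, and pay reward $\mathbf 1\{s_2>0\}$. The observations are those of a Gaussian linear bandit. The mean reward is the normal distribution function evaluated at the linear payoff, and its slope is bounded below on $[-1,1]$. The $\Omega(q\sqrt K)$ bound of [18, Theorem 24.1] therefore applies.

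Condition (ii) cannot be restricted to linear functions.

**Theorem 2 (Covariance bounds are not enough).** *Let $K\ge1$, $b=\log(16K)$, $q=\lceil16b\rceil$, $R=5\sqrt b$ and $p\ge16000K^2b^2$. There is a BEF with $H=2$ and $I\preceq\operatorname{Cov}(\mu_\eta)\preceq3I$ for all $\eta\in\mathbb R^p$ on which every algorithm has $\mathbb E\,\mathcal R(K)\ge K/4$ for some $M$ with $\|M\|\le R$.*

With these values of $q$, $H$ and $R$, and constant $\alpha,\beta$, Theorem 1 would give regret $\sqrt K\operatorname{polylog}K$.

## 4 Algorithm design: building blocks of BEF-CRVI

**Estimation of transitions.** Given features $\varphi_1,\dots,\varphi_n$, let $\Lambda=\sum_i\varphi_i\varphi_i^\top$. The *leverage* of a vector $z$ is $\|z\|^2_{\Lambda^{-1}}=z^\top\Lambda^{-1}z$.

**Theorem 3 (Prediction without identification).** *Let $\varphi_1,\dots,\varphi_n,\varphi$ lie in the unit ball, with $\Lambda$ invertible. Let $L$ be a positive integer with $2^L\ge n+128\beta R^2$. Suppose that all $n+1$ vectors have leverage at most $\varepsilon$, in either case of (1).*

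*From independent $s_i\sim P_{M\varphi_i}$ and private randomness, one can construct a probability measure $\hat P$, without knowing $M$, such that for each bounded $V$, with probability at least $7/8$,*
$$|\hat PV-P_{M\varphi}V|\le12\,\|\varphi\|_{\Lambda^{-1}}\sqrt{L\kappa\operatorname{Var}_{P_{M\varphi}}(V)}.$$

Under Assumption 1 the construction is as follows. By the Kiefer–Wolfowitz theorem [18, Theorem 21.1], there is a probability vector $w$ on the $n+1$ features such that $\Sigma=q\sum_zw_zzz^\top$ satisfies $zz^\top\preceq\Sigma$ for each of them. Let $\Xi_t$ denote a $p\times q$ matrix with independent $\mathcal N(0,t\Sigma)$ rows. Draw $s^\circ\sim\nu$ and form
$$T=\sum_{i\le n}\psi(s_i)\varphi_i^\top+\psi(s^\circ)\varphi^\top+\Xi_\tau,\qquad\tau=35L\kappa\beta.\tag{2}$$
Then $\hat P$ is the conditional law of $s^\circ$ given $T$ **in the model $M=0$**, evaluated at the observed $T$. Appendix C.3 gives the construction under Assumption 2.

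**Exploration.** We round all features to an $\omega$-net $\Phi$ of the unit ball, with $|\Phi|\le(3/\omega)^q\le e^\Gamma$. A *batch* for step $h$ is built in three stages.

1. Run each policy in the design for one episode and keep its transition at step $h$.
2. For each $j\le q$, add $1/\varepsilon$ dummy transitions with feature $\omega\sqrt\varepsilon\,e_j$ and next state drawn from $\nu$. Together they add $\omega^2I$ to the Gram matrix.
3. While some transition has leverage above $\varepsilon$, delete it.

If $\Lambda$ is the Gram matrix after this pruning, put
$$\zeta(\varphi)=\min\{1,\ \Gamma\|\varphi\|^2_{\Lambda^{-1}}/\varepsilon\}.$$
The uncertainty function $u(\varphi)$ is the median of $\zeta(\varphi)$ over $\ell$ fresh batches. We write $u(s,a)$ for $u(\varphi(s,a))$.

**Planning.** A backup of precision $m$ uses $\ell$ groups. Each group is the union of $32\lceil144L\kappa\varepsilon m/\Gamma\rceil$ fresh batches. It reports the estimate of Theorem 3 at $\varphi(s,a)$, or zero if that vector has leverage above $\varepsilon$. The value $\hat P_hV(s,a)$ is the median of the reports.

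Our guarantees are statistical. We assume that conditional laws and Bellman recursions are evaluated exactly, and we make no claim about running time.

**Remark 2.** Unknown $[0,1]$-valued rewards from the exponential family of [1] are also covered. Append the reward to the next state and to $\psi$, add the corresponding row to $M$, and lengthen the episode by one step. Condition (ii) is preserved under products and under increasing $\beta$ (Appendix D), so it holds with $\max\{\beta,1\}$. Condition (i) needs a lower bound on the reward variance, as in [1].

## 5 Theoretical analysis: proof outline

### 5.1 Bounding the estimation error

We compare (2) with an ideal experiment in which $s^\circ\sim P_{M\varphi}$ and the Gaussian matrix has mean $\tau M\Sigma$. In that experiment $T$ is sufficient, so $\hat PV$ is exactly unbiased.

It remains to show that $\hat PV$ has small variance and that the two experiments give similar laws for $T$. Both facts follow if the law of $T$ is insensitive to translations, that is, if its Fisher information is small.

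The added noise is too weak to ensure this, so the masking must come from the data. After smoothing, a test function is nearly linear in any single observation, and condition (ii) bounds the non-linear remainder without reference to $p$. This gives a recursion: each part of the data halves the Fisher information, up to a floor of order $L/\alpha$.

### 5.2 Bounding the learning error

Theorem 3 holds for a fixed $V$, so every backup uses fresh data. This is affordable because the error scales with the variance of $V$. For the non-negative exploration values, precision $1$ already gives a multiplicative approximation.

A determinant argument shows that, after $N$ rounds, every admissible policy meets little uncertainty. One pass at precision $m$ then leaves only policies that are $4H^2/m$-optimal. As functions of $m$, exploration costs order $m$ episodes and the final pass costs order $m^2$. Only the final pass contributes to the $\sqrt K$ term.

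## 6 Related work: functional representation and prediction without identification

*Bilinear exponential family of MDPs.* Chowdhury et al. [2] introduced the model with a likelihood-based algorithm. Li et al. [3] used score matching, and Ouhamma et al. [1] added unknown rewards and randomized exploration. Kakade et al. [4] treated Gaussian noise. Recent results for multinomial logistic MDPs [7] and Gaussian process dynamics [8] also depend on the parameter or state dimension. General model-based frameworks [9] pay for the metric entropy of the model class, which is of order $pq$ here.

*Sufficiency and resampling.* Predicting by conditioning on a sufficient statistic is a classical idea [10]. Barber and Janson [11] condition on a randomly perturbed statistic for testing. Axelrod et al. [12] use sufficiency to enlarge a sample from one distribution, at sample sizes that grow with the dimension. We predict at a different, unobserved parameter, and we do not need to preserve the original sample.

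*Functional inequalities.* Lemma 8 builds on the projection method of Johnson and Barron [13], who control the Fisher information of sums under a Poincaré inequality. Our recursion adapts it to possibly discrete summands and gives a dimension-free bound in operator norm. Poincaré inequalities for Gaussian convolutions of compactly supported laws are studied in [14]. The chain in Appendix C.3 resembles the proximal sampler [15], with observed transitions replacing its Gaussian noise.

*Exploration.* We use policy covers [16], action elimination [17], and the outlier removal of Dunagan and Vempala [19]. These tools and median amplification are standard.

## 7 Conclusion and future work

Under a smoothed Poincaré inequality, BEF MDPs admit the $q\sqrt K$ regret of linear MDPs for every next-state dimension. Covariance bounds alone do not give this guarantee. We have not optimized the powers of $H$. Three questions remain open here: adversarial initial states, logarithmic dependence on $R$ for discrete families, and efficient sampling from the predictor (2).

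# Appendix

## A Notations

For a $p\times q$ matrix $G$ and a positive semidefinite $q\times q$ matrix $A$, write $\|G\|_A^2=\operatorname{tr}(GAG^\top)$. A *test function* is a bounded smooth function with bounded derivatives. Distinct Gaussian matrices $\Xi_t$ are independent.

The Hessian of $Z$ is a covariance matrix, so Assumption 1 gives
$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\tfrac\beta2\|\eta-\eta'\|^2\qquad\text{for }\eta,\eta'\in\mathcal E.\tag{3}$$

## B Regret analysis

If $q/\varepsilon>K$, the bound of Theorem 1 exceeds $HK$. We therefore assume $q/\varepsilon\le K$. Every group then has at most $2K^2$ transitions, dummies included, so our choice of $L$ is valid in Theorem 3.

We analyze an idealized run. In it, the MDP uses the rounded features, and a dummy transition with feature $z$ has law $P_{Mz}$. By (3) and the chain rule, the KL divergence between the actual and idealized runs is at most $\beta R^2\omega^2K(H+q)/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$.

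Rounding changes the value of any policy by at most $H^2\omega R\sqrt\beta/2$, and hence changes the regret by at most $1$. It suffices to prove the theorem for the idealized run, with failure probability $\delta/2$.

### B.1 Estimation error

**Lemma 4.** *With probability at least $1-\delta/2$, the following hold throughout the run.*

1. *Let $u$ be any computed uncertainty function, and let $\zeta$ come from an independent batch of the design used to compute it. For all $\varphi\in\Phi$,*
$$\mathbb P(\zeta(\varphi)\le u(\varphi))\ge\tfrac14,\qquad\mathbb P(\zeta(\varphi)\ge u(\varphi))\ge\tfrac14.\tag{4}$$
2. *For each backup of precision $m$ and each function $V$ to which it is applied,*
$$|\hat P_hV-PV|\le\sqrt{u\operatorname{Var}_P(V)/m}\qquad\text{wherever }u<1.\tag{5}$$
*Here $u=u_h^i$ in round $i$, and $u=u_h$ in Algorithm 2.*

*Proof.* Suppose that each of $\ell$ independent events has probability at most $1/4$. By Hoeffding's inequality, a majority occurs with probability at most $e^{-\ell/8}\le e^{-2\Gamma}$. Apply this to the events that $\zeta(\varphi)$ is strictly below its lower quartile, and to the events that it is strictly above its upper quartile. For fixed $\varphi$, each inequality in (4) then fails with probability at most $e^{-2\Gamma}$.

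By Lemma 10, enlarging the design makes $\zeta$ stochastically smaller. The first inequality in (4) therefore also holds for $u_h=\min_iu_h^i$ and the final design of the phase.

For (5), condition on the past, which fixes the design, $u$ and $V$. Suppose the first inequality in (4) holds, and fix $\varphi$ with $u(\varphi)<1$. Put $m'=\lceil144L\kappa\varepsilon m/\Gamma\rceil$.

In one group, the number of batches with $\zeta(\varphi)\le u(\varphi)$ dominates a $\mathrm{Bin}(32m',1/4)$ variable. By Chebyshev's inequality, this number is at least $m'$ except with probability $6/49<1/8$. Each such batch has a Gram matrix $\Lambda'$ with $\varphi\varphi^\top\preceq(\varepsilon u/\Gamma)\Lambda'$. Summing these inequalities, the leverage of $\varphi$ in the group is at most
$$\frac{\varepsilon u}{\Gamma m'}\le\min\Big\{\varepsilon,\ \frac{u}{144L\kappa m}\Big\}.$$

Every retained feature also has leverage at most $\varepsilon$ in the group. Pruning uses only features, and given the features, the next states are independent with the required laws. By Theorem 3, the group's report satisfies (5) with probability at least $3/4$. The median therefore fails with probability at most $e^{-2\Gamma}$.

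There are at most $K$ data collections, each used for at most two statements. A union bound over them and over $\Phi$ gives failure probability at most $2Ke^{-\Gamma}\le2\omega^2\le\delta/2$. ∎

From now on we work on this event.

### B.2 Exploration error

**Lemma 5.** *In every completed phase, some round $i$ satisfies $\mathbb E_{\pi_i}u_h^i(s_h,a_h)\le1/(10H^2m)$ for all $h$.*

*Proof.* Fix the realized policies and uncertainty functions, and fix $h$. Draw new, independent data consisting of $n_m$ step-$h$ features from each of $\pi_0,\dots,\pi_N$. There are at most $K$ of them, because the phase was completed.

Let $\Lambda_i$ be the pruned Gram matrix of the dummies and the data from $\pi_0,\dots,\pi_{i-1}$. Let $\zeta_i$ be the associated function. By Lemma 10, the increments
$$\Delta_i=\log\frac{\det\Lambda_{i+1}}{\det\Lambda_i}$$
are non-negative. Their sum is at most $\Gamma$.

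Let $z_1,\dots,z_{n_m}$ be the data from $\pi_i$. At most $\Gamma/\varepsilon$ of them are deleted in forming $\Lambda_{i+1}$. Using $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$, and then $\zeta_i\le1$,
$$e^{\Delta_i}\ge1+\sum_{t\text{ retained}}\|z_t\|^2_{\Lambda_i^{-1}}\ge\frac\varepsilon\Gamma\sum_{t\le n_m}\zeta_i(z_t).$$

Suppose that round $i$ violates the claim at step $h$. Then $S=\sum_tu_h^i(z_t)$ has mean at least $48\Gamma/\varepsilon\ge48$, and its variance is at most its mean. So $S\ge24\Gamma/\varepsilon$ with probability at least $11/12$.

Given such $z_t$, the ratio
$$\frac1S\sum_tu_h^i(z_t)\,\mathbf 1\{\zeta_i(z_t)\ge u_h^i(z_t)\}$$
lies in $[0,1]$ and has mean at least $1/4$ by (4). It is thus at least $1/8$ with probability at least $1/7$. When both events occur, $e^{\Delta_i}\ge3$. Hence $\mathbb E\Delta_i\ge\frac{11}{84}\log3>\frac18$.

Fewer than $8\Gamma$ rounds can therefore violate the claim at step $h$. Since $N=8H\Gamma$, some round violates it at no step. ∎

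Define the accumulated uncertainty under the true dynamics by
$$U_h(s)=\max_{a\in\mathcal A_h(s)}\min\{1,\ Hu_h(s,a)+PU_{h+1}(s,a)\}.$$

**Lemma 6.** *In every completed phase, $\mathbb E\,U_1(s_1)\le1/m$.*

*Proof.* Consider the round $i$ of Lemma 5. For $V=\hat U_{h+1}\in[0,1]$ we have $\operatorname{Var}_P(V)\le PV$. So (5) gives
$$|\hat P_hV-PV|\le\frac{PV}{2H}+Hu_h^i.$$
This also holds trivially where $u_h^i=1$.

Since $u_h\le u_h^i$, backward induction gives $\hat U_h\ge(1-\frac1{2H})^{H+1-h}U_h\ge U_h/2$. At the action chosen by $\pi_i$,
$$\hat U_h\le3Hu_h^i+\big(1+\tfrac1{2H}\big)P\hat U_{h+1}.$$
Unrolling this along $\pi_i$ yields
$$\mathbb EU_1\le2\,\mathbb E\hat U_1\le6\sqrt e\,H\sum_h\mathbb E_{\pi_i}u_h^i\le\frac1m.\qquad∎$$

### B.3 Learning error

**Lemma 7.** *Optimal actions are never removed. After phase $m$, every admissible policy $\pi$ satisfies $\mathbb E[V_1^\star(s_1)-V_1^\pi(s_1)]\le4H^2/m$.*

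*Proof.* Assume inductively that the optimal actions are present at the start of the phase. By (5), every backup error in Algorithm 2 is at most $b_h$. Backward induction gives $\underline Q_h\le Q_h^\star\le\overline Q_h$, so optimal actions survive.

Let $D_h(s)$ be the maximum of $\overline Q_h-\underline Q_h$ over the actions present before elimination. Then $\overline V_h-\underline V_h\le D_h$, and
$$\overline Q_h-\underline Q_h\le\min\{H,\ 4b_h+PD_{h+1}\}.$$
Where $u_h<1$, we have $4b_h\le H^2u_h+1/m$. If a present action has $u_h=1$, then $U_h(s)=1$ and $D_h(s)\le H$. In both cases, induction gives
$$D_h\le HU_h+(H-h+1)/m.$$

A surviving action has $\overline Q_h(s,a)\ge\underline V_h(s)$, so $V_h^\star(s)-Q_h^\star(s,a)\le2D_h(s)$. Also, $U_h(s)\ge PU_{h+1}(s,a)$ for every admissible $a$, so $\mathbb E_\pi U_h(s_h)\le\mathbb EU_1\le1/m$. Therefore
$$\mathbb E[V_1^\star-V_1^\pi]=\sum_h\mathbb E_\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]\le2H\Big(\frac Hm+\frac Hm\Big).\qquad∎$$

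*Proof of Theorem 1.* In phase $m$, a batch takes at most $(N+1)n_m=O(H^3\Gamma^2m/\varepsilon)$ episodes. The rounds use $O(H^2\Gamma^2)$ batches, because $144L\kappa\varepsilon\le1$. Algorithm 2 uses $O(H\Gamma+HL\kappa\varepsilon m)$ batches. The phase therefore lasts
$$O\big(H^4\Gamma^2L\kappa m^2+H^5\Gamma^4m/\varepsilon\big)$$
episodes.

Each of these episodes has regret at most $8H^2/m$. This follows from Lemma 7 for $m\ge2$ and is trivial for $m=1$. So phase $m$ contributes $O(H^6\Gamma^2L\kappa m+H^7\Gamma^4/\varepsilon)$.

A completed phase spends at least $H^4\Gamma^2L\kappa m^2$ episodes in Algorithm 2. The last phase thus has $m\le1+2\sqrt{K/(H^4\Gamma^2L\kappa)}$, and there are at most $L$ phases. Summing over the phases proves the bound. ∎

## C Concentrations

This appendix proves Theorem 3. Write $Y_i=\psi(s_i)$, $X=\psi(s^\circ)$, $\eta=M\varphi$ and $v=\|\varphi\|^2_{\Lambda^{-1}}$. By Lemma 9, we can partition the indices into $I_1,\dots,I_L$ with Gram matrices satisfying
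$$\frac{\Lambda}{2L}\preceq\Lambda_j\preceq\frac{2\Lambda}{L}.\tag{6}$$

### C.1 Fisher information of the smoothed statistic

For a random $p\times q$ matrix $W$, let $\mathcal I(W)$ be the smallest constant such that
$$\|\mathbb E\nabla f(W)\|_\Lambda^2\le\mathcal I(W)\operatorname{Var}f(W)\quad\text{for all test functions }f.$$
Translating $W$ does not change $\mathcal I(W)$. Gaussian integration by parts and projection onto linear functions give
$$t\,\|\mathbb E\nabla f(\Xi_t)\|_\Sigma^2\le\operatorname{Var}f(\Xi_t).\tag{7}$$

Let $z$ be any of the $n+1$ features. Since $zz^\top\preceq\Sigma$, we can write
$$\Xi_\beta=\xi z^\top+\Xi',\tag{8}$$
where $\xi\sim\mathcal N(0,\beta I_p)$ is independent of the Gaussian matrix $\Xi'$.

**Lemma 8.** *Under Assumption 1, $\ \mathcal I\big(\sum_iY_i\varphi_i^\top+\Xi_{\tau-\beta}\big)\le9L/\alpha$.*

*Proof.* Let $\sigma=32\kappa\beta$. Fix $j$, and let $W$ be independent of
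$$A=\sum_{i\in I_j}Y_i\varphi_i^\top+\Xi_\beta+\Xi_\sigma.$$
We claim that
$$\mathcal I(W+A)\le\frac{4L}\alpha+\frac12\mathcal I(W).\tag{9}$$

Fix a test function $f$. Put $G=\mathbb E\nabla f(W+A)$, $\mathsf V=\operatorname{Var}f(W+A)$ and $f_1(x)=\mathbb Ef(W+x)$. By the definition of $\mathcal I(W)$,
$$\mathbb E\|\nabla f_1(A)\|_\Lambda^2\le\mathcal I(W)\,\mathbb E\operatorname{Var}(f(W+A)\mid A)\le\mathcal I(W)\mathsf V.\tag{10}$$

**Step 1: One observation.** Fix $i\in I_j$ and apply (8) with $z=\varphi_i$. Then $A=(Y_i+\xi)\varphi_i^\top+\Xi_\sigma+A'$, where the three terms are independent. Define
$$g(y)=\mathbb Ef_1(y\varphi_i^\top+\Xi_\sigma+A').$$
We have $\mathbb E[f(W+A)\mid Y_i]=\mathbb E[g(Y_i+\xi)\mid Y_i]$ and $\mathbb E\nabla g(Y_i+\xi)=G\varphi_i$.

Condition (ii), the Gaussian Poincaré inequality and the law of total variance show that $Y_i+\xi$ satisfies a Poincaré inequality with constant $2\beta$. Apply (ii) to $y\mapsto g(y)-y^\top G\varphi_i$, and then apply this Poincaré inequality to each coordinate of $\nabla g$:
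$$\operatorname{Var}\big(\mathbb E[f(W+A)\mid Y_i]-Y_i^\top G\varphi_i\big)\le\beta\,\mathbb E\|\nabla g-G\varphi_i\|^2\le2\beta^2\,\mathbb E\|\nabla^2g\|_F^2.$$
The derivatives of $g$ are evaluated at $Y_i+\xi$. Combining with condition (i),
$$\alpha\|G\varphi_i\|^2\le\operatorname{Var}(Y_i^\top G\varphi_i)\le2\operatorname{Var}\mathbb E[f(W+A)\mid Y_i]+4\beta^2\,\mathbb E\|\nabla^2g\|_F^2.\tag{11}$$

**Step 2: The remainder.** Let $w_l(x)$ be coordinate $l$ of $\nabla f_1(x)\varphi_i$. Then
$$\nabla\partial_lg(y)=\mathbb E\big[\nabla w_l(y\varphi_i^\top+\Xi_\sigma+A')\big]\varphi_i.$$
Condition on $A'$, use $\varphi_i\varphi_i^\top\preceq\Sigma$, and apply (7) to $\Xi_\sigma$. With Jensen's inequality, this gives $\mathbb E\|\nabla\partial_lg\|^2\le\sigma^{-1}\mathbb E\,w_l(A)^2$. Summing over $l$,
$$\mathbb E\|\nabla^2g\|_F^2\le\sigma^{-1}\,\mathbb E\|\nabla f_1(A)\varphi_i\|^2.\tag{12}$$

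**Step 3: Summing over observations.** The centered variables $\mathbb E[f(W+A)\mid Y_i]$ are projections of $f(W+A)$ onto orthogonal subspaces. Their variances therefore sum to at most $\mathsf V$. Sum (11) over $i\in I_j$, and use (6), (10) and (12):
$$\frac\alpha{2L}\|G\|_\Lambda^2\le2\mathsf V+\frac{8\beta^2}{\sigma L}\mathcal I(W)\mathsf V.$$
Since $16\beta^2/(\alpha\sigma)=1/2$, this proves (9).

**Step 4: Iteration.** Start from $W=\Xi_t$ with $t=\tau-\beta-L(\sigma+\beta)\ge\beta$. Since $\Lambda\preceq n\Sigma$, inequality (7) gives $\mathcal I(W)\le n/\beta$. Applying (9) for $j=1,\dots,L$ gives the bound $8L/\alpha+2^{-L}n/\beta\le9L/\alpha$. ∎

### C.2 Proof of Theorem 3 under Assumption 1

**Step 1: The statistic reveals little about $s^\circ$.** By (8), we can write
$$T=W+\Xi'+(X+\xi)\varphi^\top,$$
where $W$ is the matrix of Lemma 8. In this step we allow $s^\circ\sim P_{t\eta}$ for any $t\in[0,1]$, and we allow any deterministic translation of $W$.

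For a test function $f$, put $g(y)=\mathbb Ef(W+\Xi'+y\varphi^\top)$. Since $\varphi\varphi^\top\preceq v\Lambda$, Lemma 8 and Jensen's inequality give
$$\|\nabla g(y)\|^2\le\frac{9Lv}{\alpha}\operatorname{Var}f(W+\Xi'+y\varphi^\top).$$
Condition (ii) and the law of total variance now yield
$$\operatorname{Var}\mathbb E[f(T)\mid s^\circ]\le\lambda\operatorname{Var}f(T),\qquad\lambda=9L\kappa v.\tag{13}$$
By density, (13) holds for all square-integrable $f$.

**Step 2: The ideal experiment.** Let $s^\circ\sim P_\eta$, and give the Gaussian matrix in (2) the mean $\tau M\Sigma$. Relative to the model $M=0$, the joint law of all the variables then has density proportional to $e^{\langle M,T\rangle}$. The conditional law of $s^\circ$ given $T$ is therefore unchanged. Thus $\hat PV=\mathbb E[V(s^\circ)\mid T]$, and its mean is $P_\eta V$.

Write $f(T)=\hat PV$. By Cauchy–Schwarz and (13),
$$\operatorname{Var}f(T)=\operatorname{Cov}\big(V(s^\circ),\,\mathbb E[f(T)\mid s^\circ]\big)\le\sqrt{\lambda\operatorname{Var}_{P_\eta}(V)\operatorname{Var}f(T)}.$$
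So $\operatorname{Var}(\hat PV)\le\lambda\operatorname{Var}_{P_\eta}(V)$. By Chebyshev's inequality, the bound of the theorem fails with probability at most $1/16$ in the ideal experiment.

**Step 3: Returning to the actual experiment.** Let $f$ be a test function with values in $[0,1]$, so that its variance is at most $1/4$ under any law.

First move the Gaussian mean linearly from $0$ to $\tau M\Sigma$. The definition of $\Sigma$ and the leverage bound give
$$\|M\Sigma\Lambda^{-1/2}\|_F^2\le\operatorname{tr}(M\Sigma M^\top)\operatorname{tr}(\Sigma\Lambda^{-1})\le q^2R^2\varepsilon.$$
By Lemma 8, the derivative of $\mathbb Ef(T)$ along this path satisfies
$$|\langle\mathbb E\nabla f(T),\tau M\Sigma\rangle|\le\tfrac12\sqrt{9L/\alpha}\;\tau qR\sqrt\varepsilon=52.5\,q\sqrt{L^3\kappa^3\beta R^2\varepsilon}.$$

Next move the law of $s^\circ$ along $P_{t\eta}$, for $t\in[0,1]$. By (13), the derivative satisfies
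$$\big|\operatorname{Cov}\big(\mathbb E[f(T)\mid s^\circ],\,\eta^\top X\big)\big|\le\tfrac12\sqrt{\lambda\beta}\,R\le1.5\sqrt{L\kappa\beta R^2\varepsilon}.$$

By (1), the two changes total at most $0.054<1/16$. Test functions determine total variation, so the actual and ideal laws of $T$ are within $1/16$ of each other. Since $\hat P$ is a function of $T$, the actual failure probability is at most $1/8$. ∎

### C.3 Proof of Theorem 3 under Assumptions 1 and 2

For $i\in I_j$, put $a_i=\varphi_i^\top\Lambda_j^{-1}\varphi$. Then $\sum_{i\in I_j}a_i\varphi_i=\varphi$, and $\sum_{i\in I_j}a_i^2\le2Lv$ by (6).

Draw $X_0\sim\mu_0$. For $j=1,\dots,L$, form $T^j=(Y_i+a_iX_{j-1})_{i\in I_j}$ and draw $X_j$ from the density proportional to
$$x\mapsto\exp\Big(-F(x)-\sum_{i\in I_j}F(T_i^j-a_ix)\Big).\tag{14}$$
Finally, draw a state from the conditional law of $\nu$ given $\psi(s')=X_L$. This conditional law is the same under every $P_\eta$. Let $\hat P$ be the law of the resulting state given $T^L$.

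**Step 1: Invariance.** Suppose that $X_{j-1}\sim\mu_\eta$. In its conditional density given $T^j$, the parameter enters through the factor
$$\exp\Big\langle\eta-\sum_{i\in I_j}a_iM\varphi_i,\ x\Big\rangle=1.$$
So (14) is exactly that conditional density, and each step preserves $\mu_\eta$.

**Step 2: Contraction.** Let $\mathcal L_\mu$ be the law of $T^j$ when $X_{j-1}\sim\mu$. Couple $\mu$ and $\mu_\eta$ optimally. Joint convexity of KL and Assumption 2 give
$$\mathrm{KL}(\mathcal L_\mu\|\mathcal L_{\mu_\eta})\le\frac{2Lv}{2\alpha}\mathsf W_2^2(\mu,\mu_\eta)\le2L\kappa v\,\mathrm{KL}(\mu\|\mu_\eta).\tag{15}$$
By (1), we have $2L\kappa v\le1/2$. By data processing, each step at least halves the divergence to $\mu_\eta$. Using (3), the law of $X_{L-1}$ has divergence at most $2^{-L}\beta R^2\le1/128$. It is therefore within $1/16$ of $\mu_\eta$ in total variation.

**Step 3: Variance.** Suppose that $X_{L-1}\sim\mu_\eta$, and let $\bar V(x)=\mathbb E_\nu[V\mid\psi=x]-P_\eta V$. Then $\hat PV-P_\eta V=\mathbb E[\bar V(X_{L-1})\mid T^L]$.

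Apply (15) to $\mu=(1+t\bar V)\mu_\eta$ and let $t\to0$. Comparing the terms of order $t^2$ gives $\operatorname{Var}(\hat PV)\le2L\kappa v\operatorname{Var}_{P_\eta}(V)$. Chebyshev's inequality and Step 2 complete the proof. ∎

## D Technical results

**Lemma 9 (Splitting).** *Under the conditions of Theorem 3, a partition satisfying (6) exists.*

*Proof.* We use the matrix Chernoff bound [20, Theorem 1.1]. Consider independent positive semidefinite $q\times q$ matrices of norm at most $\varepsilon$, whose sum has mean $tI$. The sum has its spectrum in $[t/2,2t]$ except with probability $2qe^{-t/(8\varepsilon)}$.

Assign each index to a uniformly random part, and apply this to $\Lambda^{-1/2}\Lambda_j\Lambda^{-1/2}$ with $t=1/L$. Since $1/\varepsilon\ge144L^2$ and $q\le n\le2^L$, the total failure probability is at most $2q Le^{-18L}<1$. ∎

**Lemma 10 (Pruning).** *Pruning keeps all dummies, and the retained set grows when transitions are added. With at most $K$ real transitions, at most $\Gamma/\varepsilon$ are deleted.*

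*Proof.* Call a subset stable if each of its elements has leverage at most $\varepsilon$ within that subset. Leverage decreases on supersets, so no element of a stable subset can be the first of that subset to be deleted. The dummies form a stable subset, and so does every pruned set. This proves the first two claims.

Each deletion multiplies the determinant by less than $1-\varepsilon\le e^{-\varepsilon}$. The determinant stays between $\omega^{2q}$ and $(\omega^2+K)^q$, which proves the last claim. ∎

*Proof of the Proposition.* Write $g(y)=\mathbb Ef(y+\xi)$.

**(a)** Apply the Poincaré inequality to $g$, followed by Jensen's inequality. The same use of Jensen's inequality shows that (ii) persists when $\beta$ increases.

**(b)** First consider one block. For $y,y'$ in its support, the $\chi^2$ divergence between $\mathcal N(y,\beta I)$ and $\mathcal N(y',\beta I)$ is at most $e-1<2$. Cauchy–Schwarz and the Gaussian Poincaré inequality give
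$$(g(y)-g(y'))^2\le2\beta\,\mathbb E\|\nabla f(y'+\xi)\|^2.$$
Averaging over two independent copies proves (ii). For any product of blocks satisfying (ii), apply the Efron–Stein inequality to $g$, then (ii) in each block, then Jensen's inequality. Tilting preserves independence of the blocks.

**(c)** Write $\xi=\xi_0+\xi_1$, each term having covariance $\beta I/2$. Since $\|Y\|$ is constant, the law of $Y$ given $Y+\xi_0=x$ is $\mu_{\eta+2x/\beta}$. The negative log-density of $Y+\xi_0$ therefore has Hessian
$$\frac2\beta I-\frac4{\beta^2}\operatorname{Cov}(\mu_{\eta+2x/\beta})\succeq\frac1\beta I.$$
A law with this Hessian bound satisfies the Poincaré and Talagrand inequalities with constant $\beta$ [21]. Apply the former to $\mathbb Ef(\cdot+\xi_1)$, and use that conditioning on $Y$ reduces variance.

**(d)** The same facts give (ii) and the second part of Assumption 2. Integration by parts shows that $\nabla F(Y)-\eta$ has mean zero and covariance $\mathbb E\nabla^2F(Y)\preceq I/\alpha$. The Cramér–Rao inequality gives (i). Taylor's inequality gives
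$$\mathbb E[F(Y+x)-F(Y)-\eta^\top x]\le\frac{\|x\|^2}{2\alpha},$$
which is the first part of Assumption 2. ∎

## E Lower bound under covariance assumptions

We prove Theorem 2.

**The family.** Apart from a fixed initial state, states are pairs $(x,j)\in\mathbb R^p\times\{1,2\}$, and $\psi(x,j)=x$. Under $\nu$, the index $j$ is uniform and $x\sim\mathcal N(0,jI)$. Under $P_\eta$,
$$x\mid j\sim\mathcal N(j\eta,jI),\qquad\mathbb P(j=1)=w(\eta)=\frac1{1+e^{\|\eta\|^2/2}}.$$
The covariance of $x$ is $(2-w)I+w(1-w)\eta\eta^\top$. It lies between $I$ and $3I$, because $w(\eta)\|\eta\|^2\le2/e$.

**The MDP.** Choose $16K$ unit vectors $z_a\in\mathbb R^q$ with $|\langle z_a,z_{a'}\rangle|\le1/2$ for $a\ne a'$. Such vectors exist: for random normalized sign vectors, each pair fails with probability at most $2e^{-q/8}\le2(16K)^{-2}$.

Action $a$ has feature $z_a$ at the initial state, and all other features are zero. The only reward is $\mathbf 1\{j=1\}$, paid at step two. Let $\rho^2=11b$, and draw
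$$M=\frac\rho{\sqrt p}\,G\,(I-z_\star z_\star^\top),$$
where $\star$ is a uniformly random action and $G$ is an independent standard Gaussian $p\times q$ matrix.

The singular values of $G$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [22]. So the event $\mathcal G$ that they lie in $[\sqrt p/2,3\sqrt p/2]$ has probability at least $15/16$.

On $\mathcal G$ we have $\|M\|\le R$. Action $\star$ has value $1/2$. Every other action has $\|Mz_a\|^2\ge3\rho^2/16$, and hence value at most $e^{-3\rho^2/32}\le1/(16K)$.

**Two comparison experiments.** In experiment $\mathsf A$, action $a$ always returns $j=2$ and $x\sim\mathcal N(2Mz_a,2I)$. In experiment $\mathsf B$, it always returns $j=2$ and $x\sim\mathcal N(0,2I)$.

Fix $\star$ and consider $\mathsf A$. Before episode $k$, the posterior of $M$ has some mean $\hat M_k$ and independent Gaussian rows with a common covariance $C_k\preceq(\rho^2/p)I$. Playing a feature $z$ reduces the trace of $C_k$ by
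$$\frac{4\|C_kz\|^2}{2+4z^\top C_kz}\le\frac{2\rho^4}{p^2}.$$
Consequently,
$$\mathbb E\|\hat M_k\|_F^2=p\,\mathbb E\operatorname{tr}(C_1-C_k)\le\frac{2(k-1)\rho^4}{p}.$$

The next observation has conditional law $\mathcal N\big(2\hat M_kz,\ (2+4z^\top C_kz)I\big)$. Its KL divergence from $\mathcal N(0,2I)$ is at most
$$\|\hat M_kz\|^2+p\,(z^\top C_kz)^2\le\|\hat M_k\|_F^2+\frac{\rho^4}{p}.$$
By the chain rule, the transcripts under $\mathsf A$ and $\mathsf B$ have KL divergence at most $K^2\rho^4/p\le1/128$. Their total variation distance is at most $1/16$.

**Conclusion.** Under $\mathsf B$, the transcript is independent of $\star$, so $\star$ is played with probability at most $1/16$. Under $\mathsf A$, this probability is at most $1/8$.

On $\mathcal G$, we can couple the true process with $\mathsf A$ until $\star$ is first chosen. The coupling fails only if another action returns $j=1$, which has total probability at most $1/16$. Thus, in the true process, with probability at least $3/4$, the event $\mathcal G$ holds and $\star$ is never played.

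On that event the regret is at least $7K/16$. Hence $\mathbb E[\mathcal R(K)\mathbf 1_{\mathcal G}]\ge21K/64>K/4$, and some $M$ with $\|M\|\le R$ has expected regret at least $K/4$. ∎
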